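# Extreme Upside Risk in Markov Decision Processes: Preserving Rare-Event Probabilities with Bounded Randomized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that maximizes the upside Value at Risk (VaR) or Conditional Value at Risk (CVaR) of a return generally has to remember its past rewards. The usual approximations of this memory grow with the horizon or with the rarity of the tail. We prove that neither dependence is necessary. Consider a finite Markov decision process, finite-horizon or discounted, with rewards in $\mathbb R^d$ whose norms sum to at most one along each trajectory. For every history-dependent policy $\pi$ there is a randomized controller $c$, which sees the current state and time and keeps $O(d\log(d/\varepsilon))$ bits, such that the return $J$ satisfies
$$\mathbb P_c(J\text{ is within }\varepsilon\text{ of }A)\ge(1-\varepsilon)\,\mathbb P_\pi(J\in A)$$
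for all sets $A$ at once, however unlikely. For fixed $d$ this number of bits has optimal order. For nonnegative scalar rewards no normalization is needed: at any given tail level, $O(\varepsilon^{-3}\log(1/\varepsilon))$ memory states attain a fraction $1-\varepsilon$ of the optimal upside CVaR, and one bit attains a fraction $1/13$.

## 1 Introduction

Let $J$ be the return of a policy $\pi$ in a Markov decision process (MDP). Its upside quantile and superquantile at level $\rho\in(0,1]$ are
$$\mathrm{VaR}_\rho(\pi)=\sup\{b:\mathbb P_\pi(J\ge b)\ge\rho\},$$
$$\mathrm{CVaR}_\rho(\pi)=\frac1\rho\int_0^\rho \mathrm{VaR}_u(\pi)\,du=\min_b\Big\{b+\frac1\rho\,\mathbb E_\pi(J-b)_+\Big\}.\tag{1}$$
The minimum is attained at $b=\mathrm{VaR}_\rho(\pi)$ (Rockafellar & Uryasev, 2002).

The paper *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation*, cited below as (ERM), seeks incremental, single-pass methods that remain effective when $\rho$ is $10^{-6}$ or smaller. In its reinforcement learning application it maximizes (1) over a parametrized family of stationary policies. This leaves open which policies one has to consider in order to approach the true optimum. Memoryless policies can fall short, because the best action depends on the reward already collected.

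One would expect the necessary memory to grow as $\rho\to0$. A small memory holds only a noisy summary of the past rewards. Once the target event is rarer than a large error in that summary, most apparent successes are errors, and optimizing apparent success gives no guarantee on real success. We show that a memory of fixed size nevertheless suffices at every level of rarity.

### 1.1 Related Work

The standard treatment of CVaR adds the accumulated reward to the state (Bäuerle & Ott, 2011). (Ávila Pires et al., 2025) extend this approach to upside CVaR and to vector returns. (Bastani et al., 2022) and (Wang et al., 2023) discretize the added variable. For a normalized return and horizon $H$, discretization to accuracy $\varepsilon$ uses of order $H/\varepsilon$ values. (Poiani et al., 2026) show that Markov policies can lose a constant factor for the related max@$k$ objective.

Randomized counting (Morris, 1978) and unbiased rounding of returns (Bellemare et al., 2017) suggest how to remove the horizon. Combined with the occupation measure argument of (Derman & Strauch, 1966), they approximate probabilities up to an additive error. That error must be pushed below $\rho$, so the resulting memory bound grows with $1/\rho$.

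Constant memory is known to suffice for certain long-run objectives. (Křetínský & Meggendorfer, 2018) use two memory states for CVaR constraints on a mean payoff. (Kiefer et al., 2019) use one bit and a clock for Büchi objectives. (Xia et al., 2023) maximize the upside CVaR of a long-run reward. These objectives do not require tracking a sum of rewards. For the extreme tails of a sum, we know of no published memory bound independent of both the horizon and the tail level.

### 1.2 Our contribution

All results concern finite MDPs, finite-horizon or discounted, and controllers that see the state and time.

- Theorem 2 replaces any policy by a randomized controller with $(Cd/\varepsilon)^{10d}$ memory states. The controller retains a fraction $1-\varepsilon$ of the probability of every set of returns, up to an $\varepsilon$-enlargement of the set. Rewards may be signed and vector-valued, with total absolute reward normalized to one. One example is the event of reaching a profit target within a cost budget.
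- Proposition 2 shows that $(1-\varepsilon)(3d\varepsilon)^{-d}$ states can be necessary.
- For nonnegative scalar rewards, Theorem 3 gives a relative $(1-\varepsilon)$-approximation of the optimal upside CVaR with $O(\varepsilon^{-3}\log(1/\varepsilon))$ states. Theorem 4 gives a $1/13$-approximation with one bit.

None of these bounds depends on $\rho$, the horizon, the discount factor, or the numbers of states and actions.

### 1.3 Paper Outline

Section 2 sets up controllers and a randomized counter. Section 3 proves the general theorem, and Section 4 treats quantile and superquantile optimization. Section 5 discusses limitations. The longer proofs are in the Appendix.

### 1.4 Summary of Notation

We write $|x|$ for the $\ell_1$ norm and $A^h=A+\{x:|x|\le h\}$. For a function $f(s,x)$, put $f^h(s,x)=\sup_{|y-x|\le h}f(s,y)$. Let $\mathbb D=\{x\in\mathbb R^d_+:|x|\le1\}$. For a finite measure $\mu$ on states, $\mu(g)=\sum_s\mu(s)g(s)$ and $\mathbb E_\mu=\sum_s\mu(s)\mathbb E_s$. The indicator function is $\mathbb I$, and $\mathbb E[X;F]=\mathbb E[X\mathbb I_F]$. The letter $C$ denotes absolute constants that may change between occurrences. Accuracy parameters $\varepsilon,h,\theta$ lie in $(0,1/2]$, and
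$$K(d,\varepsilon)=\big(Cd^3\varepsilon^{-3}\log(2d/\varepsilon)\big)^d .$$

## 2 Background

An MDP has initial law $\mu_0$, transition kernel $P(s'|s,a)$ and rewards $r=r(s,a,s')\in\mathbb R^d$. Let $r_t$ be the reward at step $t$, let $J_t=r_0+\dots+r_{t-1}$, and let $J$ be the sum at termination. A *policy* may be randomized and history-dependent.

**Assumption (A1):** The state and action sets are finite, and the transition graph is acyclic. Terminal states have no actions.

A finite-horizon problem satisfies (A1) once time is included in the state and any discount is absorbed into the rewards. For an infinite discounted horizon, truncate when the remaining absolute reward is below a chosen tolerance on every trajectory. Our bounds do not involve the horizon, so Theorems 2–4 and Corollary 1 pass to this case after adjusting $\varepsilon$. For Theorem 4, the proof gives a constant strictly below 13, which leaves room for the truncation.

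A *controller with $k$ states* carries a memory value in $\{1,\dots,k\}$. Its initial value is drawn from a law depending on $s_0$. Actions are drawn from a law depending on the current state and memory. After each transition, the memory is redrawn from a law depending on its old value and on $(s,a,s')$.

A *stopped* policy or controller may also halt, at a time $\tau$ no later than termination. Stopped controllers can be run one after another, and controllers can be mixed by an initial random choice. In both cases the numbers of memory states add. A stopped controller becomes a controller if we add one memory state in which it follows a fixed Markov policy after halting. For fixed $k$ the controllers form a compact set, so suprema of expected payoffs over them are attained.

**Assumption (A2):** Rewards lie in $\mathbb R^d_+$ and satisfy $|r|\le\Delta$.

The bound $\Delta$ costs nothing. Replace each transition by its own deterministic chain of new states, and share its reward equally along the chain. The attainable laws of $J$ do not change. A controller for the subdivided MDP gives one of the same size for the original MDP, by composing its memory updates along each chain.

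For a payoff $g\ge0$ on states, define
$$T_Zg(s)=\sup_{\pi,\tau}\mathbb E_s[g(s_\tau);J_\tau\in Z],\qquad B_ug=T_{\{|x|\le u\}}\,g .$$
These operators are monotone, positively homogeneous and subadditive in $g$. With a maximum over no actions read as zero,
$$T_Zg(s)=\max\Big\{g(s)\mathbb I_{\{0\in Z\}},\ \max_a\mathbb E_{s'}\,T_{Z-r}\,g(s')\Big\}.\tag{2}$$
Under (A2), for $u\ge\Delta$ and $v\ge0$,
$$B_{u+v-\Delta}\,g\le B_uB_vg\le B_{u+v}\,g.\tag{3}$$
For the first inequality, cut the trajectory at $\tau$ or when $|J_t|$ first exceeds $u-\Delta$, whichever is earlier. For the second, concatenate policies.

**The counter.** Let $N=(N_1,\dots,N_d)$ be independent Poisson processes of integer rate $\nu$, independent of the MDP noise. For $x\in\mathbb R^d_+$ put $\hat x=(N_i(x_i)/\nu)_{i\le d}$. Given $h$, let $\Omega$ be the event that $|\hat x-x|\le h$ for all $x\in[0,2]^d$. Bernstein's maximal inequality gives
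$$\gamma:=\mathbb P(\Omega^c)\le2d\exp\big(-\nu h^2/(5d^2)\big).\tag{4}$$

A controller can maintain $\hat J_t$ in a single pass. On receiving $r$, it adds a fresh vector $\xi_r$ with independent coordinates $\mathrm{Poisson}(\nu r_i)/\nu$. If it halts whenever $|\hat J_t|>1+h$, it needs at most $(2\nu+1)^d$ states. Conditionally on $N$, such a controller is an ordinary stopped policy.

We also use the probability of a future counting error, starting from true value $x$ and counter value $y$:
$$p(x,y)=\mathbb P\big(|y+\hat u-x-u|>h\text{ for some }u\in\mathbb R^d_+\text{ with }|x+u|\le1\big).$$
By definition and by independence of increments,
$$p(0,0)\le\gamma,\qquad \mathbb E\,p(x+r,y+\xi_r)\le p(x,y),\qquad p(x,y)=1\ \text{ if }x\in\mathbb D,\ |x-y|>h.\tag{5}$$

## 3 Bounded Memory Controllers

Assumptions (A1) and (A2) are in force up to and including Theorem 1. To use a statement *at scale $u$* means to apply it to the rewards $r/u$.

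### 3.1 Approximation Error Bounds

The first lemma averages over the counter noise geometrically. A counting error of probability $\gamma$ then affects the value only through an exponent of order $\gamma$.

**Lemma 1.** *Let $\Delta\le1/2$ and $Z\subseteq\mathbb D$. Let $\mu$ be a finite measure and $g\ge0$ a payoff, with $\alpha=\mu(T_Zg)>0$ and $\beta=\mu(B_3g)$. Some stopped controller with at most $(Cd^2\theta^{-2}\log(2d/\theta))^d$ states satisfies*
$$\mathbb E_\mu[g(s_\tau);J_\tau\in Z^\theta]\ge\tfrac12\,\alpha\,(\alpha/\beta)^\theta .$$

*Proof.* See the Appendix. □

The ratio $\beta/\alpha$ can be arbitrarily large. We first remove it for the simpler task of staying within a budget. The idea is to delete states at which extra budget brings a very large gain, starting with the largest gains. If a deletion destroyed much value, then Lemma 1 would already have produced a good controller.

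**Lemma 2.** *Let $\Delta\le1/9$. For every $\mu$ and $g\ge0$, some stopped controller with at most $C$ states satisfies*
$$\mathbb E_\mu[g(s_\tau);|J_\tau|\le4]\ge\mu(B_1g)/250 .$$

*Proof.* Only the scalar rewards $|r|$ matter, so take $d=1$. Put $w=\mu(B_1g)$ and $\theta=1/20$. Let $m$ be the best value of the left side among controllers of the size given by Lemma 1. We may assume $m<w$.

For a set $R$ of states, let $B^R_u$ be the operator $B_u$ in the MDP where states outside $R$ are terminal and have payoff zero. For a level $L>0$, put
$$\varphi=B_1^Rg,\qquad R'=\{s\in R:B_1^R\varphi(s)\le e^L\varphi(s)\}.$$
We call $R'$ the pruning of $R$ at level $L$. It has two properties.

First, $B_1^{R'}\varphi\le e^L\varphi$ everywhere, and $g\le\varphi$ on $R'$. By (3), $B_9^{R'}g\le(B_1^{R'})^{10}\varphi\le e^{10L}\varphi$. Hence
$$\mu(B_9^{R'}g)\le e^{10L}w.\tag{6}$$

Second, split a trajectory at its first visit, if any, to $R\setminus R'$. On that set $\varphi<e^{-L}B_1^R\varphi$, so
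$$B_1^Rg\le B_1^{R'}g+B_1^R(\varphi\,\mathbb I_{R\setminus R'})\le B_1^{R'}g+e^{-L}B_3^Rg.\tag{7}$$

Choose an integer $M\ge8$ with $e^{-M}\mu(B_3g)\le w/4$. Let $R_{M+1}$ be the whole state space. For $L=M,M-1,\dots,8$, let $R_L$ be the pruning of $R_{L+1}$ at level $L$, and put $\alpha_L=\mu(B_3^{R_L}g)$. Apply Lemma 1 at scale 3, with target $[0,3]$, to the MDP restricted to $R_L$. Together with (6), it gives
$$m\ge\tfrac12\,e^{-L/2}\,\alpha_L\,(\alpha_L/w)^{\theta}.\tag{8}$$
Since $m<w$, this forces $\alpha_L\le2e^{L/2}w$. Summing (7) over all the prunings gives
$$w-\mu(B_1^{R_8}g)\le\frac w4+\sum_{L\ge8}2e^{-L}e^{(L+1)/2}w\le\frac w2 .$$
Thus $\alpha_8\ge w/2$, and (8) yields $m\ge2^{-2-\theta}e^{-4}w\ge w/250$. □

We now return to a general target and cut the trajectory into short pieces. On the piece with the largest ratio $\beta/\alpha$, we give up accurate tracking and use Lemma 2. This moves the return only slightly, because the piece is short. The gain in probability pays for the ratio-dependent losses of Lemma 1 on all the other pieces.

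**Proposition 1.** *Let $\Delta\le h/60$ and $Z\subseteq\mathbb D$. For every $\mu$ and $g\ge0$, some stopped controller with at most $K(d,h)$ states satisfies*
$$\mathbb E_\mu[g(s_\tau);J_\tau\in Z^h]\ge\exp\big(-Cdh^{-1}\log(2d/h)\big)\,\mu(T_Zg).$$

*Proof.* See the Appendix. □

### 3.2 Relative Error Analysis

The factor in Proposition 1 is small, but it does not depend on the rarity of the target. It therefore bounds the value available through counting errors by a fixed multiple of what a controller can really attain. A counter of fixed size makes that contribution negligible.

**Theorem 1.** *Let $\Delta\le\varepsilon/360$, and let $f(s,x)\ge0$ be bounded and vanish for $x\notin\mathbb D$. Some stopped controller with at most $K(d,\varepsilon)$ states satisfies*
$$\mathbb E_{\mu_0}f^\varepsilon(s_\tau,J_\tau)\ge(1-\varepsilon)\sup_{\pi,\tau}\mathbb E_{\mu_0}f(s_\tau,J_\tau).$$

*Proof.* See the Appendix. □

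The main result follows by duality.

**Theorem 2.** *Assume (A1), with arbitrary rewards in $\mathbb R^d$. For every policy $\pi$ there is a controller $c$ with at most $(Cd/\varepsilon)^{10d}$ states such that, for all Borel sets $A\subseteq\mathbb R^d$,*
$$\mathbb P_c(J\in A^\varepsilon)\ge(1-\varepsilon)\,\mathbb P_\pi\Big(J\in A,\ \sum_t|r_t|\le1\Big).\tag{9}$$
*For rewards in $\mathbb R^d_+$, $(Cd/\varepsilon)^{5d}$ states suffice.*

*Proof.* Splitting rewards into positive and negative parts doubles $d$, and the map $(x,x')\mapsto x-x'$ is 1-Lipschitz in $\ell_1$. So it suffices to treat nonnegative rewards, for which $\sum_t|r_t|=|J|$. Subdivide transitions so that Theorem 1 applies with accuracy $\varepsilon/3$.

Partition $2\mathbb D$ into $M\le(Cd/\varepsilon)^d$ cells of diameter at most $\varepsilon/3$. For a union of cells $U$, let $U^+$ be the union of the cells that meet $U^{\varepsilon/3}$. Given weights $\lambda_U\ge0$, apply Theorem 1 to
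$$f(s,x)=\mathbb I_{\{s\text{ terminal}\}}\sum_U\lambda_U\mathbb I_{\{x\in U\cap\mathbb D\}} .$$
We obtain a controller $c$ with $k=K(d,\varepsilon/3)+1$ states for which
$$\sum_U\lambda_U\big[\mathbb P_c(J\in U^+)-(1-\varepsilon)\mathbb P_\pi(J\in U\cap\mathbb D)\big]\ge0 .$$

Each bracket is an affine function of the vector of cell probabilities of $c$. Over all $k$-state controllers these vectors form a compact subset of $\mathbb R^M$. By the minimax theorem, some point of its convex hull makes every bracket nonnegative. By Carathéodory's theorem, that point is realized by a mixture of $M+1$ controllers. The mixture has $(M+1)k\le(Cd/\varepsilon)^{5d}$ states.

Given $A$, let $U$ be the union of the cells meeting $A$. Then $U^+\subseteq A^\varepsilon$, and (9) follows. □

A standard counting argument shows that, for fixed $d$, of order $\log(1/\varepsilon)$ bits are needed.

**Proposition 2.** *There are an MDP and a policy for which (9) requires at least $(1-\varepsilon)(3d\varepsilon)^{-d}$ memory states.*

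*Proof.* Let $G=(3\varepsilon\mathbb Z)^d\cap[0,1/d]^d$, so that $\#G\ge(3d\varepsilon)^{-d}$, and let $z=(1/d,\dots,1/d)$. The MDP pays a uniformly random $x\in G$ and then enters a common state. There, action $y\in G$ pays $z-y$ and ends the episode. The policy $y=x$ has $J=z$ surely, with total absolute reward one. A controller has $J\in\{z\}^\varepsilon$ only if $y=x$. With $k$ memory states this has probability at most $k/\#G$. □

## 4 Quantile and Superquantile Optimization

In this section rewards are scalar, and only (A1) is assumed. Theorem 2 gives a single controller that works at all tail levels.

**Corollary 1.** *Suppose $\sum_t|r_t|\le1$ on every trajectory. For every policy $\pi$ there is a controller $c$ with at most $(C/\varepsilon)^{10}$ states such that, for all $\rho\in(0,1]$,*
$$\mathrm{VaR}_{(1-\varepsilon)\rho}(c)\ge\mathrm{VaR}_\rho(\pi)-\varepsilon,\qquad\mathrm{CVaR}_\rho(c)\ge\mathrm{CVaR}_\rho(\pi)-3\varepsilon .$$

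*Proof.* For the first inequality, take $A=[\mathrm{VaR}_\rho(\pi),\infty)$ in (9). Integrating it and using $J\ge-1$ gives $\mathrm{CVaR}_\rho(c)\ge(1-\varepsilon)(\mathrm{CVaR}_\rho(\pi)-\varepsilon)-\varepsilon$. Now use $\mathrm{CVaR}_\rho(\pi)\le1$. □

For nonnegative rewards, the error can be made relative to the optimum, however large the maximal return is. Write $\mathrm{CVaR}^*_\rho=\sup_\pi\mathrm{CVaR}_\rho(\pi)$.

**Theorem 3.** *Suppose rewards are nonnegative, and fix $\rho\in(0,1]$. There are controllers $c$ and $c'$, each with at most $C\varepsilon^{-3}\log(1/\varepsilon)$ states, such that*
$$\mathrm{CVaR}_\rho(c)\ge(1-\varepsilon)\,\mathrm{CVaR}^*_\rho,\qquad \mathrm{VaR}_{(1-\varepsilon)\rho}(c')\ge(1-\varepsilon)\sup_\pi\mathrm{VaR}_\rho(\pi).$$

*Proof.* See the Appendix. □

For a constant factor, no counter is needed. A *switching policy* follows one deterministic Markov policy until it first meets a prescribed set of states or transitions. It then follows a second deterministic Markov policy. Its only memory is one bit, recording whether it has switched.

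**Theorem 4.** *Suppose rewards are nonnegative. For each $\rho\in(0,1]$, some switching policy $c$ satisfies $\mathrm{CVaR}_\rho(c)\ge\mathrm{CVaR}^*_\rho/13$.*

*Proof.* See the Appendix. □

## 5 Conclusion

The memory needed to pursue a rare return depends on the accuracy and on the number of reward coordinates. It does not depend on how rare the return is or on how long the process runs. Upside CVaR optimization at extreme levels can therefore be restricted to controllers with a fixed number of memory states.

The results have three limitations. First, inequality (9) is one-sided: it keeps rare outcomes from becoming much rarer, but gives no relative upper bound on the probability of a rare loss. Second, we count only the memory carried along a trajectory. The controller sees the time, and its tables are built from the model, so we make no claim about the cost of computing or learning them. Third, the exact exponent of $1/\varepsilon$ remains open.

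## Appendix

**Proof of Lemma 1:**

Use the counter with $h=\theta/2$, and choose $\nu$ by (4) so that $\gamma\le\theta/4$. This gives the stated memory bound. Put
$$\ell=\log(\beta/\alpha)\ge0,\qquad L=2\ell+2,\qquad\varphi=B_1g,$$
$$f(s,y)=\max\{g(s)\mathbb I_{\{y\in Z^h\}},\ e^{-L}\varphi(s)\}.$$
Define $V(s,y)=f(s,y)$ when $|y|>1+h$. Otherwise define, by backward induction,
$$V(s,y)=\min\Big\{\varphi(s),\ \max\big\{f(s,y),\ \max_a\mathbb E_{s'}\bar V(s,a,s',y)\big\}\Big\},$$
$$\bar V(s,a,s',y)=\exp\mathbb E_\xi\log V(s',y+\xi_r).$$
We have $e^{-L}\varphi\le f\le V\le\varphi$. The logarithms are therefore bounded when $\varphi(s')>0$, and we set $\bar V=0$ when $\varphi(s')=0$.

The controller halts when $V=f$ at $(s_t,\hat J_t)$, and otherwise plays a maximizing action. Let $m=\mathbb E_\mu[g(s_\tau);J_\tau\in Z^\theta]$ be its value, and put $v=\mu(V(\cdot,0))$.

*Part 1: a lower bound on $v$.* We claim that for all $x\in\mathbb R^d_+$,
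$$V(s,y)\ge e^{-Lp(x,y)}\,T_{Z-x}\,g(s).\tag{10}$$
The right side is at most $\varphi(s)$, and it vanishes unless $x\in\mathbb D$. So let $x\in\mathbb D$. If $|x-y|>h$, then $p(x,y)=1$, and (10) follows from $V\ge e^{-L}\varphi$.

If $|x-y|\le h$, then $|y|\le1+h$, and we compare with the two terms of (2). For the stopping term, $x\in Z$ implies $y\in Z^h$, so $f(s,y)\ge g(s)$. For the continuation term, backward induction and (5) give
$$\bar V(s,a,s',y)\ge e^{-L\,\mathbb E p(x+r,\,y+\xi_r)}\,T_{Z-x-r}\,g(s')\ge e^{-Lp(x,y)}\,T_{Z-x-r}\,g(s').$$
This proves (10). In particular, $\log v\ge\log\alpha-\gamma L$.

*Part 2: an upper bound on $v$.* We adapt the usual change of measure for exponential functionals (Dupuis & Ellis, 1997), tilting the MDP while leaving the counter unchanged.

Let $\sigma$ be the earlier of $\tau$ and the first time $|J_t|>3/2$. Then $|J_\sigma|\le2$. Since $h\le1/4$, we have $\sigma=\tau$ on $\Omega$. Write $V_t=V(s_t,\hat J_t)$ and $\bar V_t=\bar V(s_t,a_t,s_{t+1},\hat J_t)$.

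Define a law $\mathbb Q$ as follows. Draw $N$ from its usual law, and independently draw $s_0$ with probabilities $\mu(s)V(s,0)/v$. Run the controller until $\sigma$, drawing each next state with probability proportional to $P(s'|s_t,a_t)\bar V(s_t,a_t,s',\hat J_t)$. Under $\mathbb Q$, every $V_t$ with $t\le\sigma$ is positive.

These kernels use only the part of $N$ already read, so each counter increment is still fresh under $\mathbb Q$. Thus
$$\mathbb E_{\mathbb Q}[\log\bar V_t;\,t<\sigma]=\mathbb E_{\mathbb Q}[\log V_{t+1};\,t<\sigma].$$
Let $\Lambda$ be the density, given $N$, of the stopped trajectory under $\mathbb Q$ relative to the original dynamics started from $\mu$. Before halting, each normalizing constant $\mathbb E_{s'}\bar V$ is at least $V_t$. Hence
$$\log\Lambda\le\log(V_0/v)+\sum_{t<\sigma}\log(\bar V_t/V_t).$$
Take expectations, so that the sum telescopes, and apply Jensen's inequality given $N$:
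$$\log v\le\mathbb E_{\mathbb Q}\log(V_\sigma/\Lambda)\le\mathbb E_N\log\mathbb E_\mu[V_\sigma\mid N].$$

For every $N$ we have $\mathbb E_\mu[V_\sigma\mid N]\le\mathbb E_\mu[\varphi(s_\sigma)\mid N]\le\mu(B_2B_1g)\le\beta$. On $\Omega$ we also have
$$V_\sigma\le g(s_\tau)\mathbb I_{\{J_\tau\in Z^\theta\}}+e^{-L}\varphi(s_\sigma).$$
Jensen's inequality conditionally on $\Omega$ now gives
$$\log v\le(1-\gamma)\log\Big(\frac m{1-\gamma}+e^{-L}\beta\Big)+\gamma\log\beta .$$

*Part 3: conclusion.* Combine the two bounds and use $\gamma\le\theta/4\le1/8$:
$$\frac m{(1-\gamma)\beta}\ge\exp\Big(-\frac{\ell+\gamma L}{1-\gamma}\Big)-e^{-L}\ge(e^{-2/7}-e^{-2})\,e^{-(1+\theta)\ell}.$$
Since $\frac78(e^{-2/7}-e^{-2})>\frac12$, the lemma follows. □

**Proof of Proposition 1:**

Put $\kappa=h/20$, $n=\lfloor2/\kappa\rfloor+1$ and $\theta=1/(2n)$. Let $m$ be the best value of the left side among stopped controllers with $K(d,h)$ states.

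*Part 1: decomposition.* Cut a stopped trajectory into consecutive pieces. A piece ends at $\tau$ or when its reward first has norm at least $\kappa/2$, whichever is earlier. Each piece has reward in $\kappa\mathbb D$. If $|J_\tau|\le1$, then $n$ pieces, some possibly empty, exhaust the trajectory.

Partition $\kappa\mathbb D$ into at most $(Cnd)^d$ cells of diameter at most $h/(4n)$. Conditioning at the cuts gives
$$T_Zg\le\sum T_{Z_1}\cdots T_{Z_n}g,\tag{11}$$
where the sum runs over the sequences of cells for which $Z_1+\dots+Z_n$ meets $Z$. There are at most $(Cnd)^{dn}$ such sequences.

Fix one of them. For a *profile* $(L_1,\dots,L_n)$ of nonnegative integers, put $g_n=g$ and
$$g_{i-1}=T_{Z_i}g_i\cdot\mathbb I\big\{e^{L_i}T_{Z_i}g_i\le B_{3\kappa}g_i<e^{L_i+1}T_{Z_i}g_i\big\},\qquad i=n,\dots,1 .$$
The function $g_i$ depends only on $L_{i+1},\dots,L_n$. Since $B_{3\kappa}g_i\ge T_{Z_i}g_i$, summing $g_{i-1}$ over $L_i$ gives $T_{Z_i}g_i$. By subadditivity,
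$$T_{Z_1}\cdots T_{Z_n}g\le\sum_{\text{profiles}}g_0,\tag{12}$$
where only finitely many terms are nonzero.

*Part 2: a controller for each profile.* Fix a profile with $\mu(g_0)>0$. Let $L=\max_iL_i$ be attained at the index $j$. We construct stopped controllers $c_1,\dots,c_n$ and measures $\eta_0=\mu,\eta_1,\dots,\eta_n$ in turn.

Let $\eta'$ be the restriction of $\eta_{i-1}$ to $\{g_{i-1}>0\}$, and put $\alpha=\eta_{i-1}(g_{i-1})$. Then
$$\eta'(T_{Z_i}g_i)=\alpha,\qquad e^{L_i}\alpha\le\eta'(B_{3\kappa}g_i)\le e^{L_i+1}\alpha .$$

For $i\ne j$, obtain $c_i$ from Lemma 1 at scale $\kappa$. Let $\eta_i$ be the measure of its halting state, started from $\eta'$, on the event that its reward lies in $Z_i^{\theta\kappa}$. Then $\eta_i(g_i)\ge\frac12e^{-\theta(L+1)}\alpha$.

For $i=j$, obtain $c_j$ from Lemma 2 at scale $3\kappa$. Define $\eta_j$ in the same way, using the event that the reward has norm at most $12\kappa$. Then $\eta_j(g_j)\ge e^L\alpha/250$.

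Run $c_1,\dots,c_n$ in order. The resulting controller has at most
$$n\big(Cd^2n^2\log(4dn)\big)^d+C\le K(d,h)$$
states. Choose $z_i\in Z_i$ with $\sum_iz_i\in Z$. When all $n$ events occur,
$$\Big|J_\tau-\sum_iz_i\Big|\le n\Big(\theta\kappa+\frac h{4n}\Big)+13\kappa\le h .$$
Therefore
$$m\ge\eta_n(g)\ge2^{-n}e^{(L-1)/2}\mu(g_0)/250 .\tag{13}$$

*Part 3: summation.* At most $(L+1)^n$ profiles have maximum $L$. By (11)–(13),
$$\mu(T_Zg)\le m\,(Cnd)^{dn}\sum_{L\ge0}(L+1)^ne^{-L/2}\le m\exp\big(Cdh^{-1}\log(2d/h)\big).\qquad\square$$

**Proof of Theorem 1:**

Put $h=\varepsilon/6$. For $u\ge0$ and $x\in\mathbb R^d_+$, define
$$W^u(s,x)=\sup_{\pi,\tau}\mathbb E_sf^u(s_\tau,x+J_\tau),\qquad w(u)=\mu_0(W^u(\cdot,0)).$$
Then $W^u(s,x)\le W^{u+u'}(s,y)$ whenever $|x-y|\le u'$, and $W^u(s,x)=0$ for $|x|>1+u$. Let $m$ be the best value of $\mathbb E f^\varepsilon(s_\tau,J_\tau)$ among stopped controllers with $K(d,\varepsilon)$ states.

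*Part 1: a bound on $w(4h)$.* Partition $2\mathbb D$ into at most $(Cd/h)^d$ cells $Z$ of diameter at most $h$. Put $g_Z(s)=\sup_{x\in Z}f^{4h}(s,x)$. Then $w(4h)\le\sum_Z\mu_0(T_Zg_Z)$, and $g_Z(s)\le f^{\varepsilon}(s,x)$ for $x\in Z^h$. Proposition 1, at scale 2 with accuracy $h/2$, gives
$$w(4h)\le\Gamma m,\qquad\log\Gamma= Cd\varepsilon^{-1}\log(2d/\varepsilon).\tag{14}$$

*Part 2: the counter controller.* By (4), a rate $\nu\le Cd^3\varepsilon^{-3}\log(2d/\varepsilon)$ makes $\gamma\le\varepsilon/(1+\Gamma)$. Define
$$V(s,y)=\max\Big\{f^h(s,y),\ \max_a\mathbb E_{s',\xi}\min\{W^{2h}(s',y),\,V(s',y+\xi_r)\}\Big\}.$$
The controller halts when $V=f^h$ at $(s_t,\hat J_t)$, and otherwise plays a maximizing action. For $|y|>1+h$ we have $V=f^h=0$, so it has at most $(2\nu+1)^d\le K(d,\varepsilon)$ states.

We claim that
$$V(s,y)\ge(1-p(x,y))\,W^0(s,x).$$
By (5), only the case $|x-y|\le h$ needs proof. In that case $f^h(s,y)\ge f(s,x)$. Also $W^{2h}(s',y)\ge W^0(s',x+r)$, because $\Delta\le h$. By backward induction, the minimum in the recursion is at least $(1-p(x+r,y+\xi_r))W^0(s',x+r)$. Averaging with (5) and using the Bellman equation for $W^0$ proves the claim. Hence
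$$\mu_0(V(\cdot,0))\ge(1-\gamma)\,w(0).\tag{15}$$

Let $\sigma$ be the first time that $|\hat J_t-J_t|>h$. Unroll the recursion along the controller's run. Bound the minimum by its first entry on the transition into time $\sigma$, and by its second entry before then. This gives
$$\mu_0(V(\cdot,0))\le\mathbb E[f^h(s_\tau,\hat J_\tau);\tau<\sigma]+\mathbb E[W^{2h}(s_\sigma,\hat J_{\sigma-1});\sigma\le\tau].$$

The first term is at most $\mathbb Ef^{2h}(s_\tau,J_\tau)\le m$. In the second term, $|\hat J_{\sigma-1}-J_\sigma|\le2h$, so the integrand is at most $W^{4h}(s_\sigma,J_\sigma)$. This can be positive only if $|J_\sigma|\le2$, in which case $\Omega$ has failed. Conditionally on $N$ the controller is an ordinary policy, so
$$\mathbb E[W^{4h}(s_\sigma,J_\sigma);\sigma\le\tau\mid N]\le w(4h).$$
Since $\Omega$ depends only on $N$, the second term is at most $\gamma w(4h)$. With (14) and (15),
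$$(1-\gamma)\,w(0)\le(1+\gamma\Gamma)\,m .$$
Thus $m\ge(1-\gamma-\gamma\Gamma)w(0)\ge(1-\varepsilon)w(0)$. □

**Proof of Theorem 3:**

We prove the statements with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/6$. Fix $b>0$ and subdivide transitions so that $\Delta\le\varepsilon b/360$. For a payoff $g$, apply Theorem 1 at scale $2b$, with accuracy $\varepsilon/2$, to
$$f(s,x)=g(s)\,\mathbb I\{(1+\varepsilon)b\le x\le(1+2\varepsilon)b\}.$$
Let $\zeta$ be the first time that $J_t\ge(1+\varepsilon)b$. We obtain a stopped controller with $K(1,\varepsilon/2)$ states for which
$$\mathbb E[g(s_\tau);J_\tau\ge b]\ge(1-\varepsilon)\sup_\pi\mathbb E_\pi[g(s_\zeta);J\ge(1+\varepsilon)b].\tag{16}$$

For the VaR statement, take $g=1$ and $(1+\varepsilon)b=\sup_\pi\mathrm{VaR}_\rho(\pi)$. The supremum is attained because $J$ has finitely many possible values, and the statement is trivial if it is zero.

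For CVaR, let $g(s)$ be the maximal expected remaining reward from $s$. After halting, follow a Markov policy that attains it. By (16), the resulting controller satisfies
$$\mathbb E_c(J-b)_+\ge(1-\varepsilon)\sup_\pi\mathbb E_\pi\big(J-(1+2\varepsilon)b\big)_+ .$$
For $b=0$, that Markov policy satisfies this on its own.

Put $F_c(b)=b+\mathbb E_c(J-b)_+/\rho$ and $k=K(1,\varepsilon/2)+1$. By (1), for every $b\ge0$ some $k$-state controller of the original MDP has $F_c(b)\ge(1-2\varepsilon)\mathrm{CVaR}^*_\rho$.

We may assume $\mathrm{CVaR}^*_\rho>0$. Let $u=(1-3\varepsilon)\mathrm{CVaR}^*_\rho$. The sets $\{b\ge0:F_c(b)\le u\}$ are compact intervals with empty intersection, so two of them are disjoint. The corresponding controllers satisfy $\max(F_{c_1},F_{c_2})>u$ on $[0,u]$.

Both functions are convex, so by the minimax theorem some convex combination of them is at least $u$ on $[0,u]$. It is also at least $u$ for $b>u$, since $F_c(b)\ge b$. By (1), the corresponding mixture, which has $2k$ states, has CVaR at least $u$. □

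**Proof of Theorem 4:**

Normalize so that the best CVaR among switching policies is 1. If that value is 0, then the maximal expected return is 0 and there is nothing to prove. By (1), every switching policy satisfies
$$\mathbb P(J>1)\le\rho,\qquad\mathbb E(J-1)_+\le\rho .\tag{17}$$
Subdivide transitions so that rewards are at most $\Delta$. A switch at a new state is a switch on a transition of the original MDP, so (17) remains valid. Write $G_y=T_{[y,\infty)}$.

*Part 1: a comparison with Markov policies.* For $0\le g\le1$ and $u>1$, we claim that one deterministic Markov policy satisfies, for all $s$,
$$G_3g(s)\le u^{-2}G_0g(s)+u\,\mathbb P_s(J>1).\tag{18}$$
We use a capped form of the exponential utility recursion of (Howard & Matheson, 1972):
$$V(s)=\max\Big\{g(s),\ \max_a\mathbb E_{s'}\min\{u^3G_0g(s'),\,u^rV(s')\}\Big\}.$$
Backward induction in (2) shows that $V\ge u^yG_yg$ for all real $y\le3$.

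Follow maximizing actions, and unroll the recursion until $V=g$ or $J_t>1$. Bound the minimum by its first entry on the transition that takes $J_t$ above 1, and by its second entry on all earlier transitions. This gives $V(s)\le uG_0g(s)+u^4\mathbb P_s(J>1)$, which proves (18).

*Part 2: the tail probability.* Let $W=G_3\mathbf 1$ be the maximal probability of collecting a further reward of at least 3. For $w\in(0,1)$, put $u=\sqrt{3/w}$ and $g_w=\mathbb I_{\{W>w\}}$.

By (18) with payoff $\mathbf 1$, one Markov policy has $\mathbb P_s(J>1)\ge2u^{-3}$ at every state where $W(s)>w$. Consider the switching policy that reaches this set with maximal probability and then follows that Markov policy. By (17), $\mu_0(G_0g_w)\le u^3\rho/2$.

Now (18) with payoff $g_w$, together with (17), gives $\mu_0(G_3g_w)\le3u\rho/2$. Cut the trajectory when its return first reaches 3, and use $W=\int_0^1g_w\,dw$. For every $\pi$,
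$$\mathbb P_\pi(J\ge6+\Delta)\le\mu_0(G_3W)\le\int_0^1\frac{3\rho}2\sqrt{3/w}\,dw=3\sqrt3\,\rho .$$

*Part 3: the tail expectation.* Let $v(s)$ be the maximal expected remaining reward. Consider the switching policy that stops optimally for the payoff $(v-1)_+$ and then maximizes expected reward. Jensen's inequality and (17) give $\mu_0(G_0(v-1)_+)\le\rho$.

Let $\zeta$ be the first time that $J_t\ge6+\Delta$. Since $v\le1+(v-1)_+$,
$$\mathbb E_\pi(J-6-2\Delta)_+\le\mathbb E_\pi[v(s_\zeta);J\ge6+\Delta]\le(3\sqrt3+1)\rho .$$
By (1), $\mathrm{CVaR}_\rho(\pi)\le7+3\sqrt3+2\Delta$. Letting $\Delta\to0$ gives $\mathrm{CVaR}^*_\rho\le7+3\sqrt3<13$. □
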